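# The limits of estimating conditional distributions in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a conditional distribution can be estimated consistently in total variation, and how large the error must remain when it cannot. In an arbitrary regression model with a nonatomic covariate, the smallest achievable asymptotic error at $x$ equals the probability mass that no single reference measure can dominate at $x$. One partitioning estimate attains this error for all distributions of the covariate. In particular, a fixed family of response distributions admits a universally consistent estimate if and only if it is dominated, even if the regression function is infinitely differentiable. We also characterize the estimable classes of joint distributions and prove two converses to the theorem of Barron, Györfi and van der Meulen.

*Key words and phrases:* conditional distribution, confidence sets, dominated family, partitioning estimate, singular distribution, total variation, universal consistency.

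## 1 Introduction

Suppose that a distribution $P$ is to be estimated from independent observations, and that the error of an estimate $Q$ is the total variation distance

$$\|P-Q\|=\sup_B|P(B)-Q(B)|,$$

where $B$ runs over the Borel sets. If $P$ has no atoms, the empirical distribution has error one. No other estimate is consistent for all $P$ either (Chentsov (1981), Devroye and Györfi (1990)). Barron et al. (1992) showed that consistency can be achieved if the nonatomic part of $P$ has a density with respect to a known measure.

Györfi and Kohler (2007) carried the problem over to regression. Let $Z=(X,Y)$, $Z_1=(X_1,Y_1),\dots$ be independent and identically distributed, let $\mu$ be the distribution of $X$, and let $P_x$ be the conditional distribution of $Y$ given $X=x$. They asked for estimates $T_{n,x}=T_{n,x}(Z_1,\dots,Z_n)$ with

$$L_n=\int\|T_{n,x}-P_x\|\,\mu(dx)\to0\quad a.s. \tag{1}$$

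Under (1), any choice of sets of estimated conditional probability $1-\alpha$ gives asymptotically valid confidence sets for $Y$. Györfi and Kohler achieved (1) in two cases: integer-valued $Y$, and $Y$ with a conditional Lebesgue density.

Our aim is to find out exactly how far (1) extends. Consider a general regression model

$$P_x=Q_{x,m(x)}, \tag{2}$$

where $\{Q_{x,\theta}:\theta\in\Theta\}$ is a known family, possibly infinite-dimensional, and the function $m$ is unknown. Poisson regression and the two cases above are of this form. Write

$$\sigma(P,\lambda)=\sup\{P(B):\lambda(B)=0\}$$

for the mass of the part of $P$ that is singular with respect to $\lambda$. We call

$$s(x)=\inf_\lambda\ \sup_{\theta\in\Theta}\sigma(Q_{x,\theta},\lambda) \tag{3}$$

the *thickness* of the model at $x$. The infimum is over all probability measures. It is attained, by mixing a minimizing sequence, so $s(x)=0$ means that the family at $x$ is dominated. Our main result, Theorem 2, gives

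$$\inf_{(T_n)}\ \sup_m\ \limsup_{n\to\infty}\mathbf E L_n=\int s(x)\,\mu(dx) \tag{4}$$

for every nonatomic $\mu$. Both bounds hold pointwise and almost surely, and the optimal estimate does not depend on $\mu$.

Without covariates, many undominated families can be estimated, because the sample reveals a dominating measure. The discrete distributions are an example. Formula (4) says that a nonatomic covariate removes this possibility completely: no estimate improves on a histogram whose reference measure is chosen before the data are seen.

Later work on conditional distributions in strong metrics fixes a reference measure and studies rates of convergence; see Baraud and Birgé (2018), Li et al. (2022) and Bilodeau et al. (2023). The impossibility theorem of Li et al. (2022) concerns uniform convergence, and its unfavorable distribution changes with $n$. In our lower bounds one distribution works for all $n$. For weak and Wasserstein convergence no domination is needed (Stone (1977), Dombry et al. (2023)). The closest characterization known to us is that of Ryabko (2011), where domination decides whether the entire future of a finite-valued process can be predicted in total variation.

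Our lower bounds use the randomization idea of Devroye and Györfi (1990). The term thickness comes from Dellacherie's (1972) work on capacities, and our two lemmas are in the tradition of that work, of Mokobodzki (1978) and of Burgess and Mauldin (1981). Generating candidate distributions from small subsamples is familiar from sample compression (Ashtiani et al. (2020)).

Section 2 introduces a partitioning estimate that is asymptotically at least as good as any given estimate. Section 3 treats the model (2). Section 4 contains the converses to the theorem of Barron et al. (1992), and Section 5 the proofs. All results concern the limiting error, and we make no claims about rates.

## 2 The estimation in arbitrary classes of distributions

Throughout, $X$ takes values in $\mathbb R^d$ and $Y$ in a Polish space $\mathcal Y$. The distribution of $Z$ is $\nu$, and $\nu_n$ is the empirical distribution of $Z_1,\dots,Z_n$. Distributions on $\mathcal Y$ carry the weak topology.

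An *estimate* is a sequence of maps $(x,z_1,\dots,z_n)\mapsto T_{n,x}$ into the distributions on $\mathcal Y$. These maps are required to be universally measurable, that is, measurable for the completion of every Borel probability measure. This includes all Borel maps. A class of distributions of $Z$ is *estimable* if one estimate satisfies (1) for all its members. A family of distributions on $\mathcal Y$ is estimable if this holds with $X$ constant. The phrase "for a.e. $x$" refers to $\mu$.

Starting from any estimate $(T_k)$, we construct a new one. First we apply $(T_k)$ to blocks of consecutive observations and mix the results:

$$\lambda_{n,x}=\sum_{1\le j\le\sqrt n}\frac{2^{-j}}{j}\sum_{k=1}^jT_{k,x}(Z_{j-k+1},\dots,Z_j).$$

These measures increase to a probability measure $\lambda_{\infty,x}$.

Let $\mathcal P_1,\mathcal P_2,\dots$ be nested finite partitions of $\mathbb R^d\times\mathcal Y$ that generate the Borel sets and satisfy $|\mathcal P_n|\le n^{1/5}$. Let $C_n(z)$ be the cell of $\mathcal P_n$ containing $z=(x,y)$. Put

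$$M_n(C)=\frac1n\sum_{i=1}^n\lambda_{n,X_i}\{y:(X_i,y)\in C\},\qquad f_n(z)=\frac{\nu_n(C_n(z))}{M_n(C_n(z))},$$

with $f_n=0$ where the denominator vanishes. Let $\tau_n(x)$ be the largest $\tau\in[0,\infty]$ with $\int\min\{f_n(x,y),\tau\}\lambda_{n,x}(dy)\le1$. The partitioning estimate is

$$\hat P_{n,x}(B)=\int_B\min\{f_n(x,y),\tau_n(x)\}\,\lambda_{n,x}(dy)+a_n(x)\,T_{1,x}(B), \tag{5}$$

where $a_n(x)\ge0$ makes the total mass one. If all $T_{k,x}$ equal a fixed distribution $\lambda$ and $\mathcal P_n$ is a product partition, the first term is the histogram of Györfi and Kohler (2007), with $\lambda$ in place of Lebesgue measure.

**Theorem 1** *For every estimate $(T_k)$ and every distribution of $(X,Y)$, almost surely for a.e. $x$,*

$$\lim_{n\to\infty}\|\hat P_{n,x}-P_x\|=\sigma(P_x,\lambda_{\infty,x})\le\inf_k\ \operatorname{ess\,inf}\|T_{k,x}-P_x\|. \tag{6}$$

*The essential infimum is taken over the sample, with $x$ fixed.*

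Thus any accuracy that the original estimate reaches with positive probability, at some sample size, is reached almost surely in the limit by (5).

**Corollary 1** *For a class $\mathcal C$ of distributions of $(X,Y)$ the following are equivalent.*

*(i) $\mathcal C$ is estimable.*

*(ii) There is an estimate such that, for each member of $\mathcal C$ and each $\epsilon>0$, $\mathbf P\{L_k<\epsilon\}>0$ for some $k$.*

*(iii) There is an estimate such that, for each member of $\mathcal C$, $P_x\ll\lambda_{\infty,x}$ almost surely for a.e. $x$.*

*In this case an estimate of the form (5) is also pointwise consistent, almost surely for a.e. $x$. If $\mathcal C$ is closed under conditioning on Borel sets of positive probability, then (i)–(iii) are also equivalent to:*

*(iv) There is an estimate such that, for each member of $\mathcal C$, $\mathbf P\{L_k<1\}>0$ for some $k$.*

So every consistent method must, in effect, find a dominating measure from the sample. The next two sections decide when this is possible.

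## 3 The estimation in regression models

Let $\Theta$ be a nonempty Borel subset of a Polish space, and let $(x,\theta)\mapsto Q_{x,\theta}$ be a Borel map. In (2), $m:\mathbb R^d\to\Theta$ is an arbitrary Borel function.

**Theorem 2** *The thickness $s$ is universally measurable, and the following hold.*

**a)** *There is an estimate of the form (5), with reference measures that do not depend on the sample, such that for every $\mu$ and every $m$, almost surely for a.e. $x$,*

$$\lim_{n\to\infty}\|\hat P_{n,x}-P_x\|\le s(x).$$

**b)** *For every estimate $(T_n)$, every nonatomic $\mu$ and every $\epsilon>0$ there is an $m$ such that, almost surely for a.e. $x$,*

$$\|T_{n,x}-P_x\|\ge\sigma(P_x,T_{n,x})\ge s(x)-\epsilon\quad\text{for all }n. \tag{7}$$

Integration gives (4). The theorem also settles universal consistency, with atoms in $\mu$ allowed.

**Corollary 2** *The model (2) admits an estimate satisfying (1) for all $\mu$ and $m$ if and only if the family $\{Q_{x,\theta}:\theta\in\Theta\}$ is dominated for all but countably many $x$ and is estimable for each remaining $x$. If the family does not depend on $x$, this holds if and only if it is dominated.*

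**Remark 1.** In the following examples the family does not depend on $x$.

- Consider the distributions on $\mathbb R$ consisting of a density and atoms of total mass at most $p$, as arise from censoring at an unknown threshold. This family is estimable by Barron et al. (1992). Its thickness is $p$, because any $\lambda$ has only countably many atoms.
- The discrete distributions on $\mathbb R$ have thickness one. Hence the common countable support in the discrete case of Györfi and Kohler (2007) cannot be dropped.
- For $Y=m(X)+W$ in $\mathbb R^{d'}$, with independent noise of known distribution, $s$ is the mass of the Lebesgue-singular part of the noise. A normal $\lambda$ gives the upper bound. Conversely, let the Lebesgue null sets $N$ and $N_0$ carry the singular parts of $\lambda$ and of the noise. By Fubini's theorem $\mathbf P\{\theta+W\in N\}=0$ for some $\theta$. The $\lambda$-null set $(\theta+N_0)\setminus N$ then gives the lower bound.

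**Remark 2.** By part a), any sets $B_n(x)$ with $\hat P_{n,x}(B_n(x))\ge1-\alpha$ have conditional coverage

$$\liminf_{n\to\infty}P_x(B_n(x))\ge1-\alpha-s(x)$$

almost surely for a.e. $x$. By part b), for every estimate there is an $m$ under which some sets of estimated probability one have true probability at most $1-s(x)+\epsilon$.

Next we ask which further assumptions overcome a positive thickness. Smoothness of $m$ does not.

**Theorem 3** *Suppose that $Q_{x,\theta}=Q_\theta$ and that $\Theta\subseteq\mathbb R^p$ is convex. For every estimate, every nonatomic $\mu$, every $q\in\mathbb N$ and every $\epsilon>0$ there are an infinitely differentiable $m:\mathbb R^d\to\Theta$ and a set $S$ with $\mu(S)\ge1-\epsilon$ such that (7) holds almost surely for a.e. $x\in S$. All partial derivatives of $m$ of orders $1,\dots,q$ can be taken bounded by $\epsilon$.*

For additive noise with atoms we can identify the linear function classes that do help. Let $\mathcal M$ be a separable Banach space of real Borel functions on $\mathbb R^d$ that contains the constants and has continuous point evaluations. Call a Borel set $A$ *flat* if the restrictions to $A$ of the functions in $\mathcal M$ form a finite-dimensional space. Given $\mu$, let $A^*$ be a countable union of flat sets of maximal $\mu$-measure.

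**Theorem 4** *Let $Y=m(X)+W$ with $m\in\mathcal M$. Suppose that $W$ is independent of $X$ and that its distribution consists of a density and atoms of total mass $a$.*

**a)** *There is an estimate, depending only on $\mathcal M$, whose error at $x$ has, almost surely for a.e. $x$, a limit that is zero on $A^*$ and at most $a$ elsewhere.*

**b)** *For every estimate, every $\mu$ and every such noise distribution there is an $m\in\mathcal M$ such that, almost surely for a.e. $x\notin A^*$, $\|T_{n,x}-P_x\|\ge a$ for all $n$.*

For example, if $\mathcal M$ is an infinite-dimensional space of real analytic functions and $\mu$ has a density, then $\mu(A^*)=0$.

Continuity of $x\mapsto P_x$ in total variation, on the other hand, restores the situation without covariates. It implies that $P_x\ll\mathbf P_Y$ for a.e. $x$, where $\mathbf P_Y$ is the distribution of $Y$. Finite mutual information has the same consequence, and this weaker property is all we need.

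**Theorem 5** *Let $\mathcal Q$ be any family of distributions on $\mathcal Y$. The class of all distributions of $(X,Y)$ with $P_x\in\mathcal Q$ and $P_x\ll\mathbf P_Y$ for a.e. $x$ is estimable if and only if $\mathcal Q$ is estimable.*

## 4 The estimation in invariant classes and mixture classes

We now show that the sufficient condition of Barron et al. (1992) is necessary for two kinds of classes. The first kind consists of the classes that do not depend on the coordinates in which $Y$ is recorded.

Let $\mathcal Y=\mathbb R^{d'}$. Split $\nu$ into its atoms, its absolutely continuous part with respect to the product of $\mu$ and Lebesgue measure, and a remainder $\nu_c$. Let $c(x)$ be the density of the first marginal of $\nu_c$ with respect to $\mu$. For nonatomic $\mu$, this is the mass of the Lebesgue-singular part of $P_x$. For constant $X$, it is the mass of the singular continuous part of $\mathbf P_Y$.

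A *change of coordinates* is an infinitely differentiable map $g(x,y)$ such that each $g(x,\cdot)$ is a diffeomorphism of $\mathbb R^{d'}$. Replacing $Y$ by $g(X,Y)$ leaves $c$ unchanged.

**Theorem 6** **a)** *There is an estimate such that, for every distribution of $(X,Y)$, its error at $x$ tends to $c(x)$ almost surely for a.e. $x$.*

**b)** *For every estimate and every distribution of $(X,Y)$ there is a change of coordinates $g$ such that, for the distribution of $(X,g(X,Y))$, almost surely for a.e. $x$,*

$$\|T_{n,x}-P_x\|\ge c(x)\quad\text{for all }n.$$

*The function $g(x,y)-y$ and any finite number of its derivatives can be taken uniformly as small as desired.*

Hence there is a unique largest estimable class that is invariant under changes of coordinates, namely $\{\nu:\nu_c=0\}$. For constant $X$ its members are exactly the distributions covered by Barron et al. (1992) with Lebesgue measure. For nonatomic $X$ they are exactly the distributions with a conditional density.

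The second kind consists of the mixture classes. Here there is no covariate.

**Theorem 7** *Let $\{Q_\theta:\theta\in\Theta\}$ be a Borel family of thickness $s$, and consider all mixtures $P=\int Q_\theta\,G(d\theta)$.*

**a)** *There is an estimate with $\lim_n\|\hat P_n-P\|\le s$ almost surely for every $G$.*

**b)** *For every estimate and every $\epsilon>0$ there is a $G$ with $\inf_n\|T_n-P\|\ge s-\epsilon$ almost surely.*

A weakly closed convex family contains all mixtures of its members. Therefore such a family is estimable if and only if it is dominated.

## 5 Proofs

For finite measures put $e(P,\lambda)=\sup_B(P(B)-\lambda(B))$, the mass of the positive part $(P-\lambda)_+$. The supremum may be restricted to open sets, or to a countable generating algebra. Hence $e$ is lower semicontinuous in $P$ and jointly Borel. The Lebesgue decomposition gives

$$e(P,k\lambda)\downarrow\sigma(P,\lambda)\quad(k\to\infty), \tag{8}$$

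$$\lambda(G_k)\to0\ \Longrightarrow\ \sigma(P,\lambda)\ge\limsup_kP(G_k). \tag{9}$$

Also $\sigma(P,Q)\le\|P-Q\|$, and $\sigma(P,\lambda)\le\sigma(P,\lambda')$ if $\lambda'\ll\lambda$. We write $\mu\otimes\lambda$ for the measure $\mu(dx)\lambda_x(dy)$.

Below, "measurable" means universally measurable. This property is preserved by composition and integration, and Fubini's theorem applies. We use three standard facts.

- **(A)** Given a Borel map from a Borel subset of a Polish space into a Polish space, the domain has a finer Polish topology, with the same Borel sets, in which the map is continuous (Kechris (1995), Theorems 13.1 and 13.11).
- **(B)** Projections of Borel sets, called analytic sets, are measurable. An uncountable analytic set contains a Cantor set (Kechris (1995), Theorems 21.10 and 29.1).
- **(C)** Let $h$ be a bounded Borel function on a Borel subset of a product of two Polish spaces, and let $\delta>0$. From each nonempty section one can measurably select a point at which $h$ is within $\delta$ of its supremum over that section (Bertsekas and Shreve (1978), Proposition 7.50).

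### 5.1 Proof of Theorem 1

Put $M=\mu\otimes\lambda_\infty$ and $l=\lfloor\sqrt n\rfloor$. Given $Z_1,\dots,Z_l$, the terms of $M_n(C)$ with $i>l$ are independent, lie in $[0,1]$, and have mean $(\mu\otimes\lambda_n)(C)$. This mean is within $2^{-l}$ of $M(C)$, and the first $l$ terms contribute at most $l/n$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for large $n$,

$$\max_{C\in\mathcal P_n}|M_n(C)-M(C)|\le n^{-1/3},\qquad\max_{C\in\mathcal P_n}|\nu_n(C)-\nu(C)|\le n^{-1/3}. \tag{10}$$

Fix a sample sequence with this property.

We have $M\{z:M(C_{2^j}(z))<2^{-j/4}\}\le2^{j/5-j/4}$, which is summable in $j$. Since the partitions are nested, $M$-a.e. $z$ satisfies $M(C_n(z))\ge(2n)^{-1/4}$ for large $n$. Write the Lebesgue decomposition as $\nu=fM+\nu(\cdot\cap N)$ with $M(N)=0$. Martingale convergence under $\nu+M$ gives $\nu(C_n(z))/M(C_n(z))\to f(z)$ for $M$-a.e. $z$. With (10), this yields $f_n\to f$ $M$-a.e.

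By Fubini's theorem and the uniqueness of conditional distributions, for a.e. $x$,

$$P_x=f(x,\cdot)\lambda_{\infty,x}+P_x(\cdot\cap N_x),\qquad\lambda_{\infty,x}(N_x)=0, \tag{11}$$

where $N_x$ is the section of $N$, and $f_n(x,\cdot)\to f(x,\cdot)$ $\lambda_{\infty,x}$-a.e. Fix such an $x$ and omit it from the notation. Then $\int f\,d\lambda_\infty=1-\sigma(P,\lambda_\infty)$.

We claim that $g_n=\min\{f_n,\tau_n\}\to f$ $\lambda_\infty$-a.e. This is clear if $\tau=\liminf\tau_n$ is infinite. Otherwise take a subsequence of finite $\tau_n$ tending to $\tau$. Along it $\int g_n\,d\lambda_n=1$, so bounded convergence gives

$$\int\min\{f,\tau\}\,d\lambda_\infty=1\ge\int f\,d\lambda_\infty.$$

Thus $f\le\tau$ a.e., and the claim follows for the whole sequence.

For $j\le n$, the measure $\min\{g_n,f\}\lambda_j$ lies below both $\hat P_n$ and $P$. Fatou's lemma gives

$$\limsup_n\|\hat P_n-P\|\le1-\int f\,d\lambda_j,$$

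and the right side tends to $\sigma(P,\lambda_\infty)$ as $j\to\infty$. Conversely, $\hat P_n\ll\lambda_\infty$ implies $\|\hat P_n-P\|\ge\sigma(P,\lambda_\infty)$. This proves the equality in (6).

For fixed $x$ and $k$, apply $T_{k,x}$ to the successive disjoint blocks of length $k$. Each resulting distribution is dominated by $\lambda_{\infty,x}$, so its distance from $P_x$ is at least $\sigma(P_x,\lambda_{\infty,x})$. These distances are independent and identically distributed, so their infimum almost surely equals their essential infimum. Fubini's theorem completes the proof. □

### 5.2 Proof of Corollary 1

Clearly (i) implies (ii) and (iv). Under (ii), almost surely some block gives an estimate of integrated error below $\epsilon$. Hence $\int\sigma(P_x,\lambda_{\infty,x})\mu(dx)<\epsilon$ almost surely for every $\epsilon$, which is (iii). By Theorem 1, (iii) gives pointwise consistency, and (i) follows by dominated convergence.

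Assume (iv) and closure under conditioning, and let $\nu\in\mathcal C$. The function

$$h_k(z;Z_1,\dots,Z_k)=\liminf_n\frac{(\mu\otimes T_k)(C_n(z))}{\nu(C_n(z))}$$

is a jointly measurable density of the $\nu$-absolutely continuous part of $\mu\otimes T_k$. Let $N$ be a Borel set that agrees, up to a $\nu$-null set, with $\{z:\mathbf Eh_k(z;Z_1,\dots,Z_k)=0\text{ for all }k\}$.

Suppose that $\nu(N)>0$. Then $\nu'=\nu(\cdot\,|N)$ belongs to $\mathcal C$, and $\mu\otimes T_k$ is singular to $\nu'$ for $\nu^k$-a.e. sample. Since $\nu'\ll\nu$, this remains true for samples from $\nu'$ and with $\mu$ replaced by the first marginal of $\nu'$. Hence $L_k=1$ almost surely under $\nu'$ for every $k$, contradicting (iv).

So $\nu(N)=0$. Almost surely, for $\nu$-a.e. $z$, there are then a $k$ and a block of length $k$ with $h_k(z;\text{block})>0$. Thus the $\nu$-absolutely continuous part of $M=\mu\otimes\lambda_\infty$ has a positive density. This means $\nu\ll M$, and (11) gives (iii). □

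### 5.3 Proof of Theorem 2

The first lemma describes thickness by a tree of disjoint sets. Its proof is a Cantor construction of the kind used by Burgess and Mauldin (1981).

Let $\mathcal G$ be the countable family of finite unions of sets from a countable base of $\mathcal Y$, including the empty set. For $u\in\{0,1\}^{\mathbb N}$, let $u|k$ denote its first $k$ digits. A *$t$-tree* for a Borel family $\{Q_\theta\}$ consists of a continuous map $\phi:\{0,1\}^{\mathbb N}\to\Theta$ and sets $G_w\in\mathcal G$, indexed by nonempty binary words. The sets belonging to words of the same length must be disjoint, and

$$Q_{\phi(u)}(G_{u|k})>t\quad\text{for all }k\ge1 \tag{12}$$

must hold for almost every $u$ under fair coin tossing.

**Lemma 1** *Let $s$ be the thickness of $\{Q_\theta\}$. If a $t$-tree exists, then $s\ge t$. If $s>t$, then a $t$-tree exists. Given positive numbers $\eta_0,\eta_1,\dots$, it can be chosen so that $\phi(u)$ and $\phi(v)$ are within distance $\eta_k$ whenever $u|k=v|k$.*

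**Proof.** Let $U$ be a sequence of fair bits. For a $t$-tree and any probability measure $\lambda$, disjointness gives $\mathbf E\lambda(G_{U|k})\le2^{-k}$. Thus $\lambda(G_{U|k})\to0$ almost surely, and (9) gives $\sigma(Q_{\phi(U)},\lambda)\ge t$. This proves the first assertion.

Now let $s>t$. For $t<0$ take $\phi$ constant and all $G_w$ empty, so assume $t\ge0$. Use (A) to make $\theta\mapsto Q_\theta$ continuous. Write $s(V)$ for the thickness of $\{Q_\theta:\theta\in V\}$. Mixing countably many reference measures shows that $s(\bigcup_iV_i)=\sup_is(V_i)$.

Remove from $\Theta$ all open sets of thickness at most $t$. Countably many of them have the same union. Hence the remaining closed set $F$ is nonempty, and each nonempty relatively open subset of $F$ has thickness greater than $t$.

We construct nonempty relatively open sets $V_w\subseteq F$, starting with any $V_\emptyset$ of diameter at most $\eta_0$ in the original metric. Suppose that level $k-1$ is done, and list the words of length $k$ as $w_1,\dots,w_{2^k}$. Because each parent set has thickness greater than $t$, we can successively choose $\theta_i\in V_{w_i|(k-1)}$ and Borel sets $B_i$ with

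$$Q_{\theta_i}(B_i)>t,\qquad Q_{\theta_j}(B_i)=0\quad(j<i).$$

The sets $B_i\setminus\bigcup_{j>i}B_j$ are disjoint and still have $Q_{\theta_i}$-measure greater than $t$. Choose compact subsets with the same property, and enclose them in disjoint sets $G_{w_i}\in\mathcal G$.

By lower semicontinuity, $Q_\theta(G_{w_i})>t$ on a relatively open neighborhood $V_{w_i}$ of $\theta_i$. Shrink it so that its closure lies in the parent set, its diameter in the original metric is at most $\eta_k$, and its diameter in a complete metric for the new topology is at most $2^{-k}$. Finally let $\phi(u)$ be the unique point of $\bigcap_kV_{u|k}$. □

The second lemma chooses an optimal reference measure at all $x$ simultaneously, without knowledge of $\mu$. For families of point masses it reduces to a form of the Lusin–Novikov theorem on sets with countable sections. If the family does not depend on $x$, the lemma is immediate.

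**Lemma 2** *There is a measurable map $x\mapsto\lambda_x$ such that $\sigma(Q_{x,\theta},\lambda_x)\le s(x)$ for all $x$ and $\theta$.*

**Proof.** By (A), give $\mathbb R^d\times\Theta$ a finer Polish topology in which $Q$ is continuous, with a base $V_1,V_2,\dots$. For $J\subseteq\mathbb N$ put

$$F(x,J)=\Big\{\theta:(x,\theta)\notin\bigcup_{j\in J}V_j\Big\},\qquad F_i(x,J)=\{\theta\in F(x,J):(x,\theta)\in V_i\}.$$

We identify $F(x,J)$ with the closed set $\{x\}\times F(x,J)$. It is a Polish space with base $F_i(x,J)$, $i\in\mathbb N$. Suprema over empty sets are zero.

*Step 1: a greedy choice.* We construct probability measures $\rho_i(x,J)$, measurable in $(x,J)$, such that for every finite measure $\lambda$,

$$b_i(x,J):=\sup_{\theta\in F_i(x,J)}\sigma(Q_{x,\theta},\rho_i(x,J))\le\sup_{\theta\in F_i(x,J)}e(Q_{x,\theta},\lambda). \tag{13}$$

If $F_i(x,J)$ is empty, use a fixed distribution. Otherwise start with $H_0=0$. By (C), choose $\theta_k\in F_i(x,J)$ maximizing $e(Q_{x,\theta},H_{k-1})$ up to $2^{-k}$, and put

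$$H_k=H_{k-1}+(Q_{x,\theta_k}-H_{k-1})_+,\qquad\rho_i(x,J)=\sum_{k\ge1}2^{-k}Q_{x,\theta_k}.$$

Since $H_{k-1}\ll\rho_i(x,J)$, the $k$-th step adds mass at least $b_i(x,J)-2^{-k}$. On the other hand, $H_k$ is the smallest measure above $Q_{x,\theta_1},\dots,Q_{x,\theta_k}$, so $H_k\le\lambda+\sum_{j\le k}(Q_{x,\theta_j}-\lambda)_+$. Therefore

$$k\,b_i(x,J)-1\le H_k(\mathcal Y)\le\lambda(\mathcal Y)+k\sup_{\theta\in F_i(x,J)}e(Q_{x,\theta},\lambda).$$

Divide by $k$ and let $k\to\infty$ to obtain (13). The function $b_i$ is measurable by (B).

*Step 2: removing the parameters already covered.* Fix a rational $t>0$. For countable ordinals $\alpha$ define

$$J_0(x)=\emptyset,\qquad J_{\alpha+1}(x)=J_\alpha(x)\cup\{i:b_i(x,J_\alpha(x))\le t\},$$

taking unions at limit ordinals. For each $x$ these sets stabilize at some $J_\infty(x)$. If $i\in J_{\alpha+1}(x)\setminus J_\alpha(x)$, put $\lambda_x^{t,i}=\rho_i(x,J_\alpha(x))$. If $i\notin J_\infty(x)$, let $\lambda_x^{t,i}$ be a fixed distribution.

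Each $J_\alpha$ is measurable by induction. For any probability measure $\mu$, the numbers $\sum_i2^{-i}\mu\{x:i\in J_\alpha(x)\}$ cannot increase strictly at uncountably many steps. Hence $J_\alpha=J_{\alpha+1}=J_\infty$ $\mu$-a.e. for some countable $\alpha$. Outside a $\mu$-null set, $\lambda_x^{t,i}$ is thus defined by countably many measurable cases. As $\mu$ is arbitrary, $x\mapsto\lambda_x^{t,i}$ is measurable.

*Step 3: nothing remains if $s(x)<t$.* Suppose that $F=F(x,J_\infty(x))$ is nonempty. If $F_i(x,J_\infty(x))$ is nonempty, then $i\notin J_\infty(x)$, and so $b_i(x,J_\infty(x))>t$. By (13), for every probability measure $\lambda$ and every $k$, the open set

$$\{\theta\in F:e(Q_{x,\theta},k\lambda)>t\}$$

is dense in $F$. By Baire's theorem some $\theta$ lies in these sets for all $k$, and (8) gives $\sigma(Q_{x,\theta},\lambda)\ge t$. Hence $s(x)\ge t$.

Consequently, if $s(x)<t$, every $\theta$ is removed at some step. That is, $\theta\in F_i(x,J_\alpha(x))$ for some $\alpha$ and some $i\in J_{\alpha+1}(x)\setminus J_\alpha(x)$. Then $\sigma(Q_{x,\theta},\lambda_x^{t,i})\le t$. A mixture of all the $\lambda_x^{t,i}$, with fixed positive weights, has the required property. □

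**Proof of Theorem 2.** Part a) follows from Theorem 1 with $T_{k,x}=\lambda_x$ from Lemma 2.

For the remaining assertions we may assume, by (A), that $\Theta$ is Polish. The pairs $(\phi,(G_w))$ then form a Polish space, with uniform convergence for $\phi$. Being a $t$-tree for $\{Q_{x,\theta}:\theta\in\Theta\}$ is a Borel condition on $(x,\phi,(G_w))$, because (12) says that an integral over $u$ of a Borel indicator equals one. By Lemma 1, $s(x)>t$ if and only if a $t'$-tree exists at $x$ for some rational $t'>t$. Thus $\{x:s(x)>t\}$ is analytic, and $s$ is measurable.

Choose a measurable rational-valued function $t(x)\in[s(x)-\epsilon,s(x))$. By (C), choose measurably a $t(x)$-tree $(\phi_x,(G_{x,w}))$ at each $x$. After a change on a $\mu$-null set, these choices are Borel.

Attach an independent fair bit $\xi_A$ to each dyadic cube $A$ of side $2^{-k}$, $k\ge1$. Let $A_k(x)$ be the cube of side $2^{-k}$ containing $x$, and put

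$$U(x)=(\xi_{A_1(x)},\xi_{A_2(x)},\dots),\qquad m(x)=\phi_x(U(x)).$$

Let $X,X_1,X_2,\dots$ be independent with distribution $\mu$, and independent of the bits. Generate $Y_i$ from $Q_{X_i,m(X_i)}$ by means of independent uniform variables $\zeta_i$.

Fix $n$, and let $\mathcal F$ be generated by $X$ and $(X_i,U(X_i),\zeta_i)$, $i\le n$. These variables determine $T_{n,X}$. Since $\mu$ is nonatomic, there is almost surely a first $K$ such that $A_K(X)$ contains none of $X_1,\dots,X_n$. Given $\mathcal F$, the digits of $U(X)$ from the $K$-th on are independent and fair. So $U(X)|k$ equals any given word with conditional probability at most $2^{K-k}$. By disjointness,

$$\mathbf E\{T_{n,X}(G_{X,U(X)|k})\mid\mathcal F\}\le2^{K-k}\sum_{|w|=k}T_{n,X}(G_{X,w})\le2^{K-k}.$$

This is summable in $k$, so $T_{n,X}(G_{X,U(X)|k})\to0$ almost surely.

Given $X$, the sequence $U(X)$ consists of fair bits. Hence (12) gives $Q_{X,m(X)}(G_{X,U(X)|k})>t(X)$ for all $k$, almost surely. By (9),

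$$\sigma(Q_{X,m(X)},T_{n,X})\ge t(X)\ge s(X)-\epsilon$$

almost surely, simultaneously for all $n$. Fubini's theorem provides a fixed choice of the bits for which (7) holds. □

### 5.4 Proof of Corollary 2

The set $D=\{x:s(x)>0\}$ is analytic. If it is uncountable, it carries a nonatomic $\mu$ by (B), and Theorem 2 b) excludes consistency. Taking $\mu=\delta_x$ shows that the family at each $x$ must be estimable.

Conversely, let $D$ be countable. For $x\notin D$ put $T_{k,x}=\lambda_x$, as in Lemma 2. For $x\in D$ let $T_{k,x}$ be a consistent estimate for the family at $x$, applied to $Y_1,\dots,Y_k$. The limit in (6) vanishes outside $D$. If $x\in D$ and $\mu\{x\}>0$, then $X_1=\dots=X_k=x$ has positive probability for every $k$, so the right side of (6) vanishes. The remaining points of $D$ form a null set. □

### 5.5 Proof of Theorem 3

Translate the dyadic grid so that its countably many boundary hyperplanes are $\mu$-null. Choose a compact set $S$ that avoids them and has $\mu(S)\ge1-\epsilon$. For each cube $A$ choose a smooth function with values in $[0,1]$, compactly supported in the interior of $A$ and equal to one on $A\cap S$. Take the zero function if $A\cap S=\emptyset$. Let $\chi_A$ be the product of these functions over $A$ and its ancestors of side at most $1/2$. At each level only finitely many $\chi_A$ are nonzero.

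Take an $(s-\epsilon)$-tree from Lemma 1, and put $\theta_w=\phi(w00\dots)$. With $U(x)$ as in Section 5.3, define

$$m(x)=\theta_\emptyset+\sum_{k\ge1}\chi_{A_k(x)}(x)\,\big(\theta_{U(x)|k}-\theta_{U(x)|(k-1)}\big).$$

The difference in the $k$-th term is constant on each cube of side $2^{-k}$ and has norm at most $\eta_{k-1}$. Choose $\eta_{k-1}$ so small that this term and its derivatives up to order $k+q$ are bounded by $\epsilon2^{-k}$. Then $m$ is infinitely differentiable and satisfies the stated bounds.

Since $\chi_{A_k(x)}(x)$ is nonincreasing in $k$, each partial sum is a convex combination of the $\theta_w$. Thus $m$ takes values in the convex hull of the range of $\phi$, which is a compact subset of $\Theta$.

Finally, $m(x)$ depends on the bits only through $U(x)$, and $m(x)=\phi(U(x))$ on $S$. The proof of Theorem 2 b) therefore applies on the event $\{X\in S\}$. □

### 5.6 Proof of Theorem 4

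Let $m_1,m_2,\dots$ be dense in the unit ball of $\mathcal M$, and put $v(x)=(2^{-j}m_j(x))_{j\ge1}\in\ell_2$. The vectors $v(x)$ satisfy the same linear relations as the point evaluations on $\mathcal M$. Hence $A$ is flat if and only if $v(A)$ spans a finite-dimensional space.

a) Let $\gamma$ be the standard normal distribution. If $v(x)=\sum_{i\le k}c_iv(X_i)$, take the coefficients of minimal Euclidean norm and put $T_{k,x}=(\gamma+\delta_{\sum c_iY_i})/2$. If there is no such representation, put $T_{k,x}=\gamma$. The limit in (6) is then at most $a$.

Let $A$ be flat with $\mu(A)>0$. Let $V$ be a subspace of minimal dimension $k$ containing $v(x)$ for a.e. $x\in A$. Every proper subspace of $V$ misses $v(x)$ on a subset of $A$ of positive measure. So $v(X_1),\dots,v(X_k)$ is a basis of $V$ with positive probability.

For each atom $w$ of the noise, almost surely some block yields such a basis and has all its noise variables equal to $w$. Since $m+w\in\mathcal M$, this block gives $\sum c_iY_i=m(x)+w$ whenever $v(x)\in V$. Hence $P_x\ll\lambda_{\infty,x}$ for a.e. $x\in A$, and Theorem 1 applies.

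b) Put $m=\sum_j2^{-j}\xi_jm_j$ with independent standard normal $\xi_j$. The series converges in $\mathcal M$ almost surely. Given $X$ and all $X_i$, $m(X_i)$, $Y_i$ with $i\le n$, the variable $m(X)$ is normal. Its variance is the squared distance of $v(X)$ from the span of $v(X_1),\dots,v(X_n)$.

The preimage of this span under $v$ is flat. By maximality of $A^*$, the variance is therefore positive almost surely on $\{X\notin A^*\}$. On this event, almost surely none of the points $m(X)+w$, with $w$ an atom of the noise, is among the countably many atoms of $T_{n,X}$. Thus the error is at least $a$. Fubini's theorem provides a fixed $m$. □

### 5.7 Proof of Theorem 5

Necessity follows by taking $X$ constant. Conversely, let $(S_k)$ be consistent for $\mathcal Q$, and put $T_{k,x}=S_k(Y_1,\dots,Y_k)$.

The distributions dominated by $\mathbf P_Y$ are separable in total variation. Cover them by countably many small balls and discard the balls that contain $P_X$ with probability zero. This shows that, for a.e. $x$,

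$$\mu\{x':\|P_{x'}-P_x\|<\delta\}>0\quad\text{for all }\delta>0.$$

Fix such an $x$ with $P_x\in\mathcal Q$, and let $\epsilon>0$. Choose $k$ such that $\|S_k-P_x\|<\epsilon$ has probability greater than $1/2$ under $P_x^k$. With positive probability, $\|P_{X_i}-P_x\|<1/(2k)$ for all $i\le k$. Given such covariates, the distribution of $(Y_1,\dots,Y_k)$ is within $1/2$ of $P_x^k$. Hence $\|T_{k,x}-P_x\|<\epsilon$ has positive probability. The right side of (6) is therefore zero. □

### 5.8 Proof of Theorem 6

a) Let $\gamma$ be the standard normal distribution on $\mathbb R^{d'}$. Put $T_{k,x}=(\gamma+\delta_{Y_1})/2$ if $x=X_1$, and $T_{k,x}=\gamma$ otherwise. Then $\mu\otimes\lambda_\infty$ has the same null sets as

$$\mu\otimes\gamma+\sum_j2^{-j}\mu\{X_j\}\,\delta_{Z_j}.$$

Almost surely every atom of $\nu$ occurs in the sample. The singular part of $\nu$ with respect to this measure is then $\nu_c$, and the assertion follows from (6) and (11).

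b) Assume $\nu_c\ne0$, since otherwise there is nothing to prove. Enumerate the open balls in $\mathbb R^{d+d'}$ with rational centers and radii. Let $h_j\ge0$ be smooth and positive exactly on the $j$-th ball. Given $q\in\mathbb N$ and $\delta>0$, scale $h_j$ so that it and its derivatives up to order $j+q$ are bounded by $\delta2^{-j}$. With $\xi_j$ independent and uniform on the unit ball of $\mathbb R^{d'}$, put

$$g(x,y)=y+\sum_j\xi_jh_j(x,y).$$

For small $\delta$ the sum is smooth with Lipschitz constant at most $1/2$, so $g$ is a change of coordinates. Let $T_{n,x}$ be computed from $(X_i,g(Z_i))$, $i\le n$.

Let $N_n(x)$ be the set of $y$ at which the upper derivative of $T_{n,x}$ with respect to Lebesgue measure, along the balls of radii $1,1/2,1/3,\dots$ centered at $y$, is infinite. These sets are jointly measurable. By the differentiation theorem for measures, $N_n(x)$ is a Lebesgue null set that carries the singular part of $T_{n,x}$.

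Draw $Z'=(X',Y')$ independently from the normalized measure $\nu_c$. This measure has no atoms, so almost surely there is a first $j$ with $h_j(Z')>0$ and $h_j(Z_i)=0$ for all $i\le n$. Condition on $Z',Z_1,\dots,Z_n$ and on all $\xi_l$ with $l\ne j$. Then the data are fixed, while $g(Z')$ is uniform on a ball. Hence $g(Z')\notin N_n(X')$ almost surely. By Fubini's theorem we can fix $g$ so that, almost surely, $g(x,y)\notin N_n(x)$ for all $n$ and $\nu_c$-a.e. $(x,y)$.

Let $E$ be a Borel set that carries $\nu_c$ and whose sections $E_x$ are Lebesgue null for a.e. $x$. The set $g(x,E_x)\setminus N_n(x)$ is then $T_{n,x}$-null. Its conditional probability under the transformed distribution is at least $c(x)$, almost surely for a.e. $x$. □

### 5.9 Proof of Theorem 7

a) Let $\lambda$ attain the infimum in (3). If $\lambda(B)=0$, then $P(B)=\int Q_\theta(B)\,G(d\theta)\le s$. Apply Theorem 1 with $T_k=\lambda$.

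b) We may assume $t=s-\epsilon>0$. Take a $t$-tree. Choose independent fair bits $\xi_{k,A}$, where $A$ runs over the dyadic intervals in $[0,1)$ of length $2^{-\lceil k/2\rceil}$. Let the $k$-th digit of $U(x)$ be $\xi_{k,A}$ for the interval $A$ containing $x$. Put

$$P=\int_0^1Q_{\phi(U(x))}\,dx.$$

Generate the sample by drawing unobserved uniform variables $X_i$ and then $Y_i$ from $Q_{\phi(U(X_i))}$.

Fix $n$ and $l$. Let $E$ be the union of the dyadic intervals of length $2^{-l}$ that contain none of $X_1,\dots,X_n$. For $k\ge2l$ put $H_k=\bigcup_{x\in E}G_{U(x)|k}$. By (12), almost surely,

$$P(H_k)\ge t\,(1-n2^{-l}).$$

The union defining $H_k$ has at most $2^{\lceil k/2\rceil}$ members, one for each interval. Given the $X_i$ and $Y_i$, $i\le n$, the digits of $U(x)$ beyond the $2l$-th are independent and fair for each $x\in E$. As in Section 5.3, disjointness gives

$$\mathbf ET_n(H_k)\le2^{\lceil k/2\rceil}\,2^{2l-k}.$$

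This is summable in $k$, so (9) gives $\sigma(P,T_n)\ge t(1-n2^{-l})$ almost surely. Let $l\to\infty$. Then $\|T_n-P\|\ge t$ for all $n$ almost surely, and Fubini's theorem provides a fixed mixture. □
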